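# On the Stability of the Grand Coalition in Peer-Assisted Services with a Surplus of Peers

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether content providers would actually leave a peer-assisted service that pays Shapley payoffs, given that a departing group must also pay Shapley payoffs and must persuade peers to follow. We consider identical peers and convex, non-increasing cost functions in the *surplus mode*, where there are enough peers to meet every provider's demand. We first derive an exact payoff formula for finite populations. It expresses the payoffs through a birthday problem and can be evaluated in polynomial time. We then show that a coalition blocking the grand coalition needs at least two providers, one of which is not *flat-rate* (a flat-rate provider saves a fixed amount per peer until her demand is met). Thus the grand coalition is *stable* for any number of flat-rate providers with arbitrary rates and demands, and for any two providers with convex costs, although a single spare peer puts the Shapley payoff outside the core. These conditions are sharp: stability can fail when one peer is missing, or when one of three providers is not flat-rate. In the fluid model, an arbitrarily small relative shortage of peers also makes exact computation of the payoffs #P-hard. Lastly, with a common flat rate and at least one spare peer, a split of the market in which every provider has peers and all peers earn the same overpays every peer and underpays every provider.

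## I. INTRODUCTION

A content provider can lower its distribution cost by letting users upload on its behalf. The benefit has a ceiling, because additional peers save nothing once all the traffic that can be offloaded has been offloaded. Studies of video-on-demand therefore distinguish a *surplus mode*, in which the peers' supply covers the demand, from a *deficit mode*, in which it does not [1]. We show that this distinction also governs the incentives of the providers.

Misra *et al.* [2] proposed to divide the cost reduction of one provider by the Shapley value. Cho and Yi [3], [4] extended the scheme to several providers and let each coalition apply the Shapley value internally, which is the Aumann-Drèze (A-D) value. They proved that, with several providers and concave costs, the Shapley payoff is outside the core. They also showed that a provider does better alone than with other providers when the set of peers is held fixed. They concluded that providers tend to separate, and the journal version [4] turns to a different payoff rule to obtain stability.

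However, neither finding produces a group that wants to leave. A violation of the core is an opportunity only if the departing group can redistribute its worth freely, which the A-D value does not allow. Nor can a departing provider hold the set of peers fixed, since she keeps only those whom she pays better. Taking fewer peers raises the pay of each but lowers her own. This suggests the following question: *can any set of providers choose a number of peers so that all of them gain by leaving?* If not, the grand coalition is stable in the sense of Hart and Kurz [5], the notion adopted in [3].

Known results do not appear to settle this. For general games, an A-D stable structure need not exist [6]. Magaña and Carreras [7] give conditions, such as convexity of the game, under which the grand coalition is every player's best option, but here players on the same side of the market compete. Our game is a mixture of glove markets. Shapley and Shubik [8] computed the value of the market in which every trader holds one glove, and Liggett *et al.* [9] found the asymptotic value when all traders on one side hold the same number of units. Explicit values are known for special weighted multi-glove games [10], and the value converges to a competitive payoff when a many-to-many matching market is replicated [11]. Our question requires exact comparisons among *all* submarkets of a fixed market with traders of unequal sizes and valuations.

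We assume identical peers and convex, non-increasing, eventually constant costs. Our contributions are the following.

1) Theorem 1 gives the A-D payoffs of every coalition that has enough peers, without a fluid approximation. In each constituent glove market, a peer earns half the collision probability of a birthday problem. For these coalitions, the formula replaces the sum over all provider subsets in [3] by a polynomial-time expression. Theorem 2 shows that the fluid payoffs become #P-hard under any fixed relative shortage.

2) Theorem 3, our main result, states that in the surplus mode neither a single provider nor a group of flat-rate providers can block the grand coalition, whatever number of peers it recruits. Two examples show that a shortage of one peer, or a single provider who is not flat-rate, can destroy stability.

3) Theorem 4 concerns a common flat rate and a strict surplus. If the providers split up, each keeps some peers, and all peers earn the same, then every provider loses and every peer gains. These are the reverse of the preferences reported in [3] for a fixed set of peers.

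Section II defines the game, and Section III computes the payoffs. Section IV proves stability, and Section V presents the two examples. The longer proofs are in the Appendix.

## II. PRELIMINARIES

### A. Worth Function and the Surplus Mode

We use the game of [3]. The player set is $N=Z\cup H$, where $Z$ consists of $\zeta\ge1$ providers and $H$ of $\eta$ identical peers. Provider $p$ has cost $\Omega_p(y)$ when $y=0,1,2,\dots$ peers assist her. For $T\subseteq Z$ and $K\subseteq H$, the worth is the largest attainable cost reduction:

$$v(T\cup K)=\max\Big\{\sum_{p\in T}\big(\Omega_p(0)-\Omega_p(y_p)\big)\ \Big|\ y_p\in\mathbb Z_{\ge0},\ \sum_{p\in T}y_p\le |K|\Big\}. \tag{1}$$

The following assumption is in force throughout.

**Assumption 1** Each $\Omega_p$ is convex and non-increasing. It decreases strictly up to an integer $b_p\ge1$, called the *demand* of $p$, and is constant afterwards.

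We write $b_T=\sum_{p\in T}b_p$, and similarly for other vectors.

**Definition 1 (Surplus Mode)** The system is in the *surplus mode* if $b_Z\le\eta$. The surplus is *strict* if $b_Z<\eta$.

**Definition 2 (Flat-Rate Provider)** Provider $p$ is *flat-rate* with rate $h_p>0$ if $\Omega_p(0)-\Omega_p(y)=h_p\min\{y,b_p\}$.

A flat-rate provider buys whatever bandwidth the peers do not supply at a constant unit price. The price may differ among providers.

### B. Aumann-Drèze Value and Stability

The Shapley value [12] pays each player her expected marginal contribution in a uniformly random order of the players. A *coalition structure* is a partition of $N$, and the A-D value [13] applies the Shapley value within each part. In a coalition with provider set $T$ and $y$ peers, we denote the payoff of provider $p$ by $\varphi^T_p(y)$ and that of each peer by $\varphi^T_n(y)$. The *Shapley payoffs* are those of the grand coalition, $T=Z$ and $y=\eta$.

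**Definition 3 (Stability [3], [5])** A nonempty coalition *blocks* the grand coalition if each of its members has an A-D payoff strictly larger than her Shapley payoff. The grand coalition is *stable* if no coalition blocks it.

The Shapley payoff lies in the *core* if the Shapley payoffs of every coalition add up to at least its worth. This implies stability, but the converse can fail.

## III. PAYOFFS IN THE SURPLUS MODE

We first cut the game into simple layers and then solve each layer exactly.

### A. Decomposition into Layers

For $t\ge0$, let

$$d_p(t):=\big|\{i\ge1\mid \Omega_p(i-1)-\Omega_p(i)>t\}\big|\le b_p$$

be the number of peers that are worth more than $t$ to provider $p$. Given a vector $d$ of nonnegative integers, the *layer game* assigns to $T\cup K$ the worth $\min\{|K|,d_T\}$. We denote its A-D payoffs by $\psi_p^T(y)$ and $\psi_n^T(y)$, and we add the argument $t$ when we wish to stress that $d=d(t)$.

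**Lemma 1** The following hold.

(a) $\varphi_i^T(y)=\int_0^\infty\psi_i^T(y;t)\,dt$ for every member $i$ of the coalition.

(b) Layer payoffs are nonnegative, $\psi^T_p(y)$ is non-decreasing in $y$, and $\psi^T_n(y)$ is non-increasing in $y$.

(c) If $y=d_T\ge1$, then $\psi_p^T(y)=d_p/2$ and $\psi_n^T(y)=1/2$.

To see (a), note that by convexity (1) is the sum of the $|K|$ largest marginal savings available in $T$. This sum is $\int_0^\infty\min\{|K|,d_T(t)\}\,dt$, and the Shapley value is linear.

For (b), suppose a player is preceded by the providers $S$ and by $k$ peers. The marginal contribution is $\min\{d_p,(k-d_S)^+\}$ for provider $p$, and $\mathbf 1\{k<d_S\}$ for a peer. Inserting one more peer into the random order can only increase $k$.

For (c), write $\min\{k,d_S\}=\frac12(k+d_S)-\frac12|k-d_S|$. When $y=d_T$, the last term has the same value on complementary subsets of the coalition. Reversing the order therefore negates every marginal contribution to that term, so its Shapley value is zero.

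### B. A Birthday Formula

Fix a layer, and consider a coalition with provider set $T$ and $y\ge\max\{d_T,1\}$ peers. Form disjoint *teams*, one for each $p\in T$, consisting of $p$ and $d_p$ peers. The remaining $\sigma=y-d_T$ peers are *idle*. Put the members of the coalition in uniformly random order, and call a player *early* if she precedes all idle peers. When $\sigma=0$, everybody is early. Define

$$\begin{aligned}
\beta^T(y)&:=\mathsf P(\text{some team has two early members}),\\
\alpha_p^T(y)&:=\mathsf P(\text{some team has two early members, or } p\text{'s team has an early member}).
\end{aligned}$$

Let $P_T(u):=\prod_{j\in T}(1+d_ju)$, and let $e_k(T)$ be its coefficient of $u^k$. The proof of the next theorem is in Appendix A.

**Theorem 1 (Birthday Formula)** If $y\ge\max\{d_T,1\}$, then

$$\psi_n^T(y)=\tfrac12\,\beta^T(y),\qquad \psi_p^T(y)=d_p\Big(1-\tfrac12\,\alpha_p^T(y)\Big), \tag{2}$$

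and

$$\begin{aligned}
1-\beta^T(y)&=\sigma\int_0^1(1-u)^{y-1}P_T(u)\,du=\sigma\sum_{k\ge0}\frac{k!\,e_k(T)}{y(y+1)\cdots(y+k)},\\
1-\alpha_p^T(y)&=\sigma\int_0^1(1-u)^{y}P_{T\setminus\{p\}}(u)\,du=\sigma\sum_{k\ge0}\frac{k!\,e_k(T\setminus\{p\})}{(y+1)\cdots(y+k+1)}.
\end{aligned} \tag{3}$$

Thus $\beta^T/2$ is what each peer receives, and $\alpha_p^T/2$ is what provider $p$ pays per unit of demand. For instance, take one provider with unit demand and two peers. Both teammates precede the idle peer with probability $1/3$, so each peer receives $1/6$, the familiar value in the three-player glove game. The case in which every $d_p=1$ is the market of [8].

All payoffs in a layer can be computed with $O(\zeta^2)$ arithmetic operations, by expanding $P_T$ once and dividing it by each of its factors. The number of distinct nonzero layers is at most the total number of linear pieces of the cost functions. Hence the Shapley payoffs in the surplus mode are computable in polynomial time, even when the costs are given by their pieces and all numbers are written in binary.

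### C. Fluid Limit and Computational Hardness

In the fluid model of [3], the peers have total mass one. We take the costs to be convex, non-increasing, Lipschitz and eventually constant. Then $d_p(t)$ is the length of the interval on which the cost of $p$ falls at a rate above $t$.

The fluid payoffs of a coalition with peer mass $x>0$ are the limits, as $\eta\to\infty$, of the payoffs with layer demands $\lfloor\eta d_p(t)\rfloor$ and $\lfloor\eta x\rfloor$ peers, where provider payoffs are divided by $\eta$. We mark these limits with a tilde. They exist by [3, Theorem 1], which for a peer in one layer gives

$$\widetilde\psi_n^T(x)=\sum_{S\subseteq T}\int_0^{\min\{1,\,d_S/x\}}u^{|S|}(1-u)^{|T|-|S|}\,du. \tag{4}$$

Passing to the limit in the finite sums of (3), and using $\int_0^\infty s^ke^{-xs}ds=k!/x^{k+1}$, we obtain the following.

**Corollary 1 (Fluid Birthday Formula)** If $x\ge d_T$, the fluid payoffs satisfy (2) with

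$$1-\widetilde\beta^T(x)=(x-d_T)\int_0^\infty e^{-xs}P_T(s)\,ds,\qquad 1-\widetilde\alpha_p^T(x)=(x-d_T)\int_0^\infty e^{-xs}P_{T\setminus\{p\}}(s)\,ds. \tag{5}$$

The product $e^{-d_Ts}P_T(s)$ is the standard no-collision probability in the Poissonized birthday problem with unequal probabilities [14].

The collapse of (4) to (5) depends on the surplus. Since (4) involves only the ratios $d_p/x$, we may state this with integer demands.

**Theorem 2 (Hardness under a Small Shortage)** Fix a rational $\epsilon>0$. Given integer demands $d$ and a rational $x$, written in binary and satisfying $d_Z\le(1+\epsilon)x$, it is #P-hard under Turing reductions to compute $\widetilde\psi_n^Z(x)$ exactly.

The proof, in Appendix B, encodes subset sums, as Deng and Papadimitriou [15] did for weighted majority games.

## IV. STABILITY OF THE GRAND COALITION

A departing group can shift income between its providers and its peers only through the number of peers it admits. We now show that this one degree of freedom is not enough for a single provider or for a group of flat-rate providers.

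### A. The Tradeoff between Providers and Peers

Fix a layer, a set $T\subseteq Z$, and a provider $p\in T$ with $d_p\ge1$. We use (3) to define $\alpha^T_p(y)$ and $\beta^T(y)$ for all *real* $y\ge d_T$. Appendix C shows that both are continuously differentiable with negative derivatives, and that they fall from $1$ to $0$. It also proves the next two lemmas.

The first lemma compares coalitions at equal pay for the peers.

**Lemma 2 (Cooperation Is Cheaper at Equal Pay)** If $x\ge d_Z$, $y\ge d_T$ and $\beta^Z(x)=\beta^T(y)$, then $\alpha_p^Z(x)\le\alpha_p^T(y)$. The inequality is strict if $x>d_Z>d_T$.

Lemma 2 alone does not give stability, because a group might gain in some layers and lose in others. To compare different layers, we introduce the *exchange rate*

$$\lambda_p^T(y):=\frac{d\beta^T(y)/dy}{d\alpha_p^T(y)/dy}.$$

**Lemma 3 (Monotone Exchange Rate)** The rate $\lambda_p^T(y)$ is positive and has the following properties.

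(a) It is non-increasing in $y$.

(b) If $T\subseteq T'$ and $y\ge d_{T'}$, then $\lambda_p^T(y)\le\lambda_p^{T'}(y)$.

(c) $\lambda_p^{\{p\}}(y)=d_p(2y+1)/y^2$.

Together, the lemmas yield an inequality that can be integrated over the layers.

**Lemma 4 (Tangent Inequality)** If $\eta\ge d_Z$ and $y\ge d_T$, then

$$\beta^Z(\eta)-\beta^T(y)\ \ge\ \lambda_p^T(y)\big(\alpha_p^Z(\eta)-\alpha_p^T(y)\big). \tag{6}$$

To prove this, choose a real $z\ge d_T$ with $\beta^T(z)=\beta^Z(\eta)$. Then

$$\beta^T(z)-\beta^T(y)-\lambda_p^T(y)\big(\alpha_p^T(z)-\alpha_p^T(y)\big)=\int_y^z\big(\lambda_p^T(s)-\lambda_p^T(y)\big)\frac{d\alpha_p^T}{ds}(s)\,ds.$$

By Lemma 3(a), the right-hand side is nonnegative whether $z\ge y$ or $z<y$. Lemma 2 gives $\alpha_p^T(z)\ge\alpha_p^Z(\eta)$, and (6) follows.

### B. Blocking Coalitions

We can now state the main result, which is proved in Appendix D.

**Theorem 3 (Blocking Coalitions in the Surplus Mode)** In the surplus mode, every coalition that blocks the grand coalition contains at least two providers, and at least one of its providers is not flat-rate.

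The providers who stay behind may have any costs satisfying Assumption 1.

**Corollary 2 (Stable but Not in the Core)** In the surplus mode, the grand coalition is stable if *(i)* all providers are flat-rate, or *(ii)* there are at most two providers. If the surplus is strict, the Shapley payoff is nevertheless outside the core.

Case *(i)* is immediate. In case *(ii)*, a blocking coalition would have to contain all of $Z$, and then no provider gains by Lemma 1(b). Under a strict surplus, removing one peer leaves the worth of $N$ unchanged, while that peer's payoff is positive by Theorem 1. The other players thus receive less than their worth.

Theorem 3 and the stability assertions also hold in the fluid model. Indeed, the discretization of Section III-C preserves the surplus and flat rates, and the strict inequalities of a blocking coalition would persist for large $\eta$.

### C. Who Benefits from Separation

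Cho and Yi illustrate that separation can underpay peers [3, Example 1]. In that example the total demand exceeds the supply. With a common rate and spare peers, the effect goes in the other direction. The proof is in Appendix E.

**Theorem 4 (Separation Overpays Peers)** Suppose that all providers are flat-rate with a common rate and that the surplus is strict. Consider a coalition structure with at least two coalitions, each containing a provider and a peer.

- Some coalition pays its peers strictly more than their Shapley payoff.
- In every coalition that pays its peers at least their Shapley payoff, every provider receives strictly less than hers.

In particular, if all peers earn the same, then every peer is strictly better off, and every provider strictly worse off, than in the grand coalition.

For example, take two providers with unit rate and unit demand, and four peers. If each provider keeps two peers, a provider receives $2/3$ and a peer $1/6$. In the grand coalition they receive $11/15$ and $2/15$.

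## V. SHARPNESS OF THE CONDITIONS

We show by example that neither the surplus nor the flat-rate condition can be relaxed by a single player.

### A. One Missing Peer

**Example 1 (Shortage)** Let $\eta\ge2$ and $Z=\{p,q\}$. Both providers are flat-rate, with $(b_p,h_p)=(1,\eta+1)$ and $(b_q,h_q)=(\eta,\eta)$. The total demand is $\eta+1$.

In the layers $t<\eta$, provider $p$ contributes one unit exactly when she precedes $q$ and is not first. This has probability $\frac12-\frac1{\eta+2}$. A peer contributes one unit exactly when $q$ precedes him or $p$ is his only predecessor. This has probability $\frac12+\frac1{(\eta+1)(\eta+2)}$.

In the layers $\eta\le t<\eta+1$, the payoffs of $p$ and of a peer are $\frac{\eta}{\eta+1}$ and $\frac1{\eta(\eta+1)}$. Therefore

$$\varphi_p^Z(\eta)=\frac\eta2+\frac{\eta}{(\eta+1)(\eta+2)},\qquad \varphi_n^Z(\eta)=\varphi_p^Z(\eta)+\frac1{\eta(\eta+1)}\le\frac\eta2+\frac13.$$

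Provider $p$ and one peer obtain $(\eta+1)/2$ each on their own, so they block the grand coalition.

### B. One Provider with Two Rates

**Example 2 (Two Rates)** Consider the fluid model with $Z=\{p,q,r\}$ and a small $\epsilon>0$.

- Provider $p$ saves at rate $6$ on the first $1/4$ of peer mass, at rate $1$ on the next $1/4$, and nothing afterwards.
- Provider $q$ is flat-rate with demand $1/4$ and rate $3$.
- Provider $r$ is flat-rate with demand $\epsilon$ and rate $1$.

The total demand is $3/4+\epsilon<1$. We claim that $T=\{p,q\}$ with peer mass $1-0.49\epsilon$ blocks the grand coalition.

Put $c=d_pd_q(d_p+d_q)$. For $x\ge d_T$, formula (5) gives

$$\widetilde\psi_i^T(x)=d_i-\frac12\Big(\frac{d_i^2}{x}+\frac{c}{x^2}\Big)\quad(i=p,q),\qquad \widetilde\psi_n^T(x)=\frac{d_p^2+d_q^2}{2x^2}+\frac{c}{x^3}.$$

Table I lists the derivatives at $x=1$.

TABLE I. EXAMPLE 2: SENSITIVITY OF THE PAYOFFS OF $T$

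| Layers | $(d_p,d_q,d_r)$ | $-32\,\frac{d}{dx}(\widetilde\psi^T_p,\widetilde\psi^T_q,\widetilde\psi^T_n)$ at $x=1$ |
|---|---|---|
| $0\le t<1$ | $(1/2,\ 1/4,\ \epsilon)$ | $(-7,\,-4,\,19)$ |
| $1\le t<3$ | $(1/4,\ 1/4,\ 0)$ | $(-2,\,-2,\,7)$ |
| $3\le t<6$ | $(1/4,\ 0,\ 0)$ | $(-1,\,0,\,2)$ |
| Integral over $t$ | | $(-14,\,-8,\,39)$ |

Let $\pi$ be the payoff vector of $(p,q,n)$ in the coalition of $T$ with peer mass one. For every fixed polynomial $P$,

$$\int_0^\infty e^{-s}(1+\epsilon s)P(s)\,ds=\int_0^\infty e^{-(1-\epsilon)s}P(s)\,ds+O(\epsilon^2).$$

By (5), admitting $r$ is therefore equivalent, up to $O(\epsilon^2)$, to removing a mass $\epsilon$ of peers in the layers $t<1$ only. Hence the Shapley payoffs of $(p,q,n)$ are

$$\pi+\tfrac{\epsilon}{32}(-7,\,-4,\,19)+O(\epsilon^2).$$

The departing coalition instead gives up a mass $0.49\epsilon$ in all layers, and its payoffs are

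$$\pi+\tfrac{\epsilon}{32}(-6.86,\,-3.92,\,19.11)+O(\epsilon^2).$$

Every coordinate is strictly larger for small $\epsilon$. For such a fixed $\epsilon$, the corresponding finite games with large $\eta$ are unstable as well.

## VI. CONCLUDING REMARKS

When peers are plentiful, failure of the core does not imply that the Shapley mechanism breaks up. A single provider with convex cost, or a group of flat-rate providers, cannot outbid the grand coalition for peers and still leave all of its providers better off. The same threshold $b_Z=\eta$ marks the limit of this guarantee and of the polynomial-time formula.

Our results concern departures from the grand coalition, and we do not claim that other coalition structures converge to it. Two questions remain open. One is whether a common flat rate guarantees stability in the deficit mode. The other is whether some stable coalition structure always exists in the surplus mode with general convex costs.

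## APPENDIX

### A. Proof of Theorem 1

We begin with (3), which is trivial for $\sigma=0$. For $\sigma\ge1$, generate the order from independent uniform arrival times in $[0,1]$. The first idle peer arrives at time $u$ with density $\sigma(1-u)^{\sigma-1}$. By time $u$, the team of $j$ has no arrival with probability $(1-u)^{d_j+1}$, and at most one arrival with probability

$$(1-u)^{d_j+1}+(d_j+1)u(1-u)^{d_j}=(1-u)^{d_j}(1+d_ju).$$

Multiplying over the teams gives the integrals in (3). The sums follow by evaluating beta integrals.

We prove (2) by induction on $|T|+y$. If $d_T=0$, all payoffs vanish and $\beta^T(y)=0$. If $\sigma=0$, the claim is Lemma 1(c). So assume $d_T\ge1$ and $\sigma\ge1$. The induction hypothesis then applies to $(T,y-1)$ and to each $(T\setminus\{p\},y)$.

As in the derivation of the fluid formula in [3], we use efficiency and Myerson's balanced contributions property [16] of the Shapley value:

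$$\sum_{p\in T}\psi_p^T(y)+y\,\psi_n^T(y)=d_T, \tag{7}$$

$$\psi_p^T(y)-\psi_p^T(y-1)=\psi_n^T(y)-\psi_n^{T\setminus\{p\}}(y)\qquad(p\in T). \tag{8}$$

Given the payoffs of the smaller coalitions, (8) determines each difference $\psi_p^T(y)-\psi_n^T(y)$, and (7) then determines all the payoffs. It thus suffices to check that (2) satisfies both equations.

By (3),

$$\begin{aligned}
d_p\big(\alpha_p^T(y-1)-\alpha_p^T(y)\big)&=\int_0^1(1-u)^{y-1}P_{T\setminus\{p\}}(u)\;d_p\big[\sigma(1-u)-(\sigma-1)\big]\,du,\\
\beta^T(y)-\beta^{T\setminus\{p\}}(y)&=\int_0^1(1-u)^{y-1}P_{T\setminus\{p\}}(u)\;\big[(\sigma+d_p)-\sigma(1+d_pu)\big]\,du.
\end{aligned}$$

In both lines, the expression following $P_{T\setminus\{p\}}(u)$ equals $d_p(1-\sigma u)$. This proves (8).

Since $\sum_pd_pP_{T\setminus\{p\}}=P_T'$, integration by parts gives

$$\sum_{p\in T}d_p\,\alpha_p^T(y)=d_T-\sigma\int_0^1(1-u)^yP_T'(u)\,du=d_T+\sigma-y\big(1-\beta^T(y)\big)=y\,\beta^T(y). \tag{9}$$

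This is (7), and the induction is complete. The computation in (9) is valid for real $y$ as well. ∎

### B. Proof of Theorem 2

We reduce from the #P-complete problem of counting the subsets of positive integers $a_1,\dots,a_m$ that sum to a target $L$, where $1\le L\le A:=\sum_i a_i$.

Take $\zeta=m+1$ providers with demands $a_1,\dots,a_m$ and $B:=A+\lceil A/\epsilon\rceil$, and put $k=B+L$. Since $k>A$, any set of demand $k$ contains the last provider. The required count is therefore $M=|\{S\subseteq Z\mid d_S=k\}|$.

Let $w_S(u)=u^{|S|}(1-u)^{\zeta-|S|}$. For an integer $j \ge 0$ and $j<x<j+1$, formula (4) reads $\widetilde\psi_n^Z(x)=Q_j(1/x)$, where

$$Q_j(z)=\sum_{S:\,d_S\le j}\int_0^{d_Sz}w_S(u)\,du+\sum_{S:\,d_S>j}\int_0^1w_S(u)\,du$$

is a polynomial of degree at most $\zeta+1$. For $j\in\{k-1,k\}$, every such $x$ exceeds $B$, so $d_Z=A+B\le(1+\epsilon)x$. We can thus recover $Q_{k-1}$ and $Q_k$ in polynomial time by interpolating at the admissible points $x=j+i/(\zeta+3)$, $i=1,\dots,\zeta+2$. Finally,

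$$(Q_k-Q_{k-1})'\Big(\frac1{2k}\Big)=k\sum_{S:\,d_S=k}w_S(1/2)=k\,2^{-\zeta}M,$$

which reveals $M$. ∎

### C. Proofs of Lemmas 2 and 3

We use Chebyshev's covariance inequality in the following form. Let $f$ be monotone on $(0,1)$, and multiply a positive weight by a positive monotone function $R$. The weighted mean of $f$ does not decrease if $f$ and $R$ are monotone in the same direction, and does not increase if they are monotone in opposite directions. The change is strict if both are strictly monotone.

**A second pair of integrals.** Let $G_T(u):=(1-u)^{d_T}P_T(u)$. We have

$$-\frac{d}{du}\log\big[(1-u)^{d_j}(1+d_ju)\big]=\frac1{1-u}\cdot\frac{d_j(d_j+1)u}{1+d_ju}. \tag{10}$$

Hence, for any set $S$, the function $G_S$ is non-increasing with $G_S(0)=1$, and it decreases strictly to $0$ if $d_S\ge1$. Integrating (3) by parts gives

$$\beta^T(y)=-\int_0^1(1-u)^{\sigma}\,G_T'(u)\,du,\qquad \alpha_p^T(y)=-\int_0^1(1-u)^{\sigma}\,\big[(1-u)^{d_p+1}G_{T\setminus\{p\}}(u)\big]'\,du.$$

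These identities also hold at $\sigma=0$, where both sides equal one. Put $\kappa=d_p+1$ and

$$g(u)=\sum_{j\in T\setminus\{p\}}\frac{d_j(d_j+1)u}{1+d_ju}.$$

Evaluating the derivatives with (10), we obtain

$$\alpha_p^T(y)=\int_0^1\mu(u)\,du,\qquad \beta^T(y)=\int_0^1\gamma(u)\,\mu(u)\,du, \tag{11}$$

where

$$\mu(u)=(1-u)^y\,P_{T\setminus\{p\}}(u)\,\big(\kappa+g(u)\big),\qquad \gamma(u)=\frac1{1-u}\Big(d_pu+\frac{g(u)}{\kappa+g(u)}\Big).$$

Here $y\ge d_T\ge1$, so both integrands are bounded, and $y$ enters only through $(1-u)^y$. Consequently $\alpha_p^T$ and $\beta^T$ are continuously differentiable, have negative derivatives, and tend to zero as $y\to\infty$.

**Proof of Lemma 2.** Put $\sigma=x-d_Z$ and $\rho=y-d_T$. If either is zero, the common value of $\beta$ is one. Both are then zero, and $\alpha_p^Z(x)=\alpha_p^T(y)=1$.

Now assume $\sigma,\rho>0$, and define

$$m_Z(u)=\sigma(1-u)^{\sigma-1}G_Z(u),\qquad m_T(u)=\rho(1-u)^{\rho-1}G_T(u).$$

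By (3), the integrals of these weights are $1-\beta^Z(x)$ and $1-\beta^T(y)$, which are equal. Since $G_Z\le G_T$, we also have

$$\beta^T(y)=\beta^Z(x)\ge\beta^T(d_T+\sigma),$$

and so $\rho\le\sigma$. The ratio

$$\frac{m_Z(u)}{m_T(u)}=\frac\sigma\rho\,(1-u)^{\sigma-\rho}\,G_{Z\setminus T}(u)$$

is therefore non-increasing, and it is strictly decreasing if $d_Z>d_T$.

By (3), $1-\alpha_p^Z(x)$ and $1-\alpha_p^T(y)$ are the integrals of the strictly decreasing function $(1-u)/(1+d_pu)$ against $m_Z$ and $m_T$, respectively. Chebyshev's inequality gives both claims. ∎

**Proof of Lemma 3.** Differentiating (11) shows that $\lambda_p^T(y)$ is the mean of $\gamma$ under the weight $|\log(1-u)|\,\mu(u)$. The function $\gamma$ is positive and increasing on $(0,1)$, because $g$ is non-decreasing.

(a) Raising $y$ leaves $\gamma$ unchanged and multiplies the weight by a decreasing function. The mean cannot increase.

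(b) It suffices to add one provider $j$ to $T$ with $y$ fixed. This does not decrease $g$, and hence does not decrease $\gamma$, at any point. In terms of the old $g$, the weight is multiplied by

$$1+d_ju+d_j(d_j+1)\,\frac{u}{\kappa+g(u)}.$$

Both $\kappa/u$ and $g(u)/u$ are non-increasing, so this factor is non-decreasing. Neither the change of weight nor the change of $\gamma$ can lower the mean.

(c) For $T=\{p\}$, (11) gives $\alpha_p^T(y)=\kappa/(y+1)$ and $\beta^T(y)=d_p\kappa/(y(y+1))$. The claim follows by differentiation. ∎

### D. Proof of Theorem 3

Shapley payoffs are nonnegative, and a coalition without a provider or without a peer pays zero. So consider a coalition with provider set $T\ne\emptyset$ and $y\ge1$ peers. In the surplus mode $d_Z(t)\le\eta$ for every $t$. Theorem 1 therefore applies to the grand coalition in every layer, and it gives

$$\psi_p^Z(\eta)\ge d_p/2. \tag{12}$$

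**Case 1: $T=\{p\}$.** Let $c(y)=(2y+1)/y^2$, which is positive and decreasing. We claim that in every layer

$$\psi_n^Z(\eta)-\psi_n^{T}(y)+c(y)\big(\psi_p^Z(\eta)-\psi_p^{T}(y)\big)\ge0. \tag{13}$$

If $d_p=0$, the payoffs in $T$ vanish and (13) is clear. If $1\le d_p\le y$, then (13) is (6), rewritten by means of (2) and Lemma 3(c).

If $d_p>y$, a peer contributes one unit exactly when $p$ precedes him. Thus $\psi_n^T(y)=1/2$ and $\psi_p^T(y)=y/2$. The case just proved, applied with $d_p$ peers, gives

$$\psi_n^Z(\eta)-\tfrac12+c(d_p)\big(\psi_p^Z(\eta)-d_p/2\big)\ge0.$$

By (12), the left-hand side does not decrease when we replace $c(d_p)$ by $c(y)$ and then $d_p/2$ by $y/2$. This proves (13).

The multiplier $c(y)$ is the same in all layers, so integration over $t$ gives (13) with $\varphi$ in place of $\psi$. The provider and her peers therefore cannot both gain.

**Case 2: all providers in $T$ are flat-rate.** Suppose that every provider in $T$ strictly gains. We show that the peers strictly lose.

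Label the providers in $T$ as $1,\dots,m$ so that $h_1\le\dots\le h_m$, and put $h_0=0$. In the layers $h_{j-1}\le t<h_j$, the members of $T_j:=\{j,\dots,m\}$ have their full demands $b_i$, and the other members of $T$ have demand zero. Providers with demand zero have no effect on the quantities in (3).

If $y\le b_T$, Lemma 1 gives $\varphi_1^T(y)\le h_1b_1/2$, whereas (12) gives $\varphi_1^Z(\eta)\ge h_1b_1/2$. Provider $1$ would then not gain. Hence $y>b_T$, and Theorem 1 applies to $T$ in every layer.

Define $W_0=0$ and

$$W_j:=\int_0^{h_j}\big(\beta^Z(\eta;t)-\beta^T(y;t)\big)\,dt,\qquad \theta_{ij}:=1/\lambda_i^{T_j}(y)\quad(1\le j\le i\le m),$$

where the exchange rates are computed with the demands $b$. Since $T_1\supseteq T_2\supseteq\cdots$, Lemma 3(b) gives

$$0<\theta_{i1}\le\theta_{i2}\le\dots\le\theta_{ii}.$$

Provider $i$ has demand $b_i$ in the layers below $h_i$ and demand zero above. Her strict gain, inequality (6), and summation by parts yield

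$$\begin{aligned}
0&<\int_0^{h_i}\big(\alpha_i^Z(\eta;t)-\alpha_i^T(y;t)\big)\,dt\\
&\le\sum_{j=1}^i\theta_{ij}\,(W_j-W_{j-1})
=\theta_{ii}W_i-\sum_{j=1}^{i-1}\big(\theta_{i,j+1}-\theta_{ij}\big)W_j .
\end{aligned}$$

For $i=1$ this says that $W_1>0$. If $W_1,\dots,W_{i-1}$ are positive, it forces $W_i>0$. By induction, $W_m>0$.

The coalition pays nothing in the layers $t\ge h_m$. Therefore

$$\varphi_n^Z(\eta)-\varphi_n^T(y)=\frac12W_m+\int_{h_m}^\infty\psi_n^Z(\eta;t)\,dt>0,$$

and the coalition does not block. ∎

### E. Proof of Theorem 4

Scale the common rate to one, so that the game is the single layer $d=b$. Let $\beta^*=\beta^Z(\eta)$. Because the surplus is strict, $0<\beta^*<1$ and $\alpha_p^Z(\eta)<1$ for all $p$.

The provider set $T$ of each coalition is a nonempty proper subset of $Z$. Let $y_T$ be the number of peers in that coalition, and let $z_T>d_T$ be the real number with $\beta^T(z_T)=\beta^*$. Lemma 2 gives

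$$\alpha_p^T(z_T)>\alpha_p^Z(\eta)\qquad(p\in T). \tag{14}$$

The coalition pays its peers more than, exactly, or less than $\beta^*/2$ according as $y_T$ is less than, equal to, or greater than $z_T$. For $y_T\ge d_T$, this is the monotonicity of $\beta^T$. For $y_T<d_T$, the peers receive at least $1/2$ by Lemma 1.

Summing (9) over the coalitions and using (14), we find

$$\beta^*\sum_Tz_T=\sum_T\sum_{p\in T}d_p\,\alpha_p^T(z_T)>\sum_{p\in Z}d_p\,\alpha_p^Z(\eta)=\beta^*\eta=\beta^*\sum_Ty_T.$$

So $y_T<z_T$ for some $T$, which is the first assertion.

For the second assertion, suppose $y_T\le z_T$ and let $p\in T$. If $y_T\ge d_T$, then

$$\alpha_p^T(y_T)\ge\alpha_p^T(z_T)>\alpha_p^Z(\eta),$$

and (2) shows that $p$ receives strictly less than her Shapley payoff. If $y_T<d_T$, she receives at most $d_p/2$ by Lemma 1, while her Shapley payoff exceeds $d_p/2$ because $\alpha_p^Z(\eta)<1$. ∎
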